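# Estimating the Rates of an SIR Epidemic on an Unknown Finite Network Using Measurements at One Node

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much must be measured to learn the rates of a continuous-time networked SIR epidemic whose initial infection levels are unknown. We assume that nobody is initially recovered, and that every node has an incoming edge and is reached by the infection. We prove that $B$ virus tests at any one node estimate the recovery rate and that node's total infection rate with mean squared error $O(1/B)$, even when the $n$-node network is unknown. Almost any $2n^2+2n+5$ test dates suffice. The bound is uniform over every compact set of outbreaks, including those at which the network is unidentifiable. The order $1/B$ is optimal, and in the worst case the constant must grow at least exponentially in $n$, even for adaptive strategies that test all nodes. We also treat exact samples taken at generic times, with time-independent costs, a known network and a known set of initially infected nodes. There, a polynomial-time algorithm finds a design that identifies both rates and costs at most one sample more than the minimum.

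## 1 Introduction

The infection and recovery rates of an epidemic have to be inferred from tests, and tests are expensive. In a network there is a further difficulty: the infections at a tested node are driven by other nodes, whose states and contact weights may be unknown.

Ye, Paré and Sundaram [1] formulated two measurement selection problems for the discrete-time networked SIR model. In Parameter Identification Measurement Selection (PIMS), one buys exact measurements until two independent linear equations for the rates can be formed. They show that this is NP-hard, and their approximation algorithm measures a node together with its infected in-neighbors. In Parameter Estimation Measurement Selection (PEMS), one allocates a testing budget to optimize a Bayesian Cramér–Rao bound, with the network and the entire initial state given. Behind both problems is a more basic question: which measurements, and how much knowledge of the network, does one need to recover the rates accurately?

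We show that in continuous time one node is enough for the optimal order of accuracy. Its neighbors need not be tested or even known. A uniqueness theorem would not give this conclusion. When two hidden nodes have nearly equal curves, the model degenerates like a mixture with nearly equal components, and parameters of such mixtures can only be estimated at rates slower than $B^{-1/2}$ [2].

Our starting point is a pair of classical identities, in the notation of Section 2:

$$
\int_0^t x_i=\frac{r_i(t)}{\delta},\qquad \log\frac{s_i(0)}{s_i(t)}=\frac{\beta}{\delta}\sum_j a_{ij}r_j(t). \tag{1}
$$

In the state where everybody has recovered, the right-hand sides would reveal $\delta$ and $\beta\sum_j a_{ij}$. No outbreak reaches that state. We prove that it nevertheless satisfies every polynomial identity that the outbreak satisfies, and that this remains true to every finite order along a perturbation. The second statement is what controls the degenerate cases.

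### Related Work

The closest work is [1]. The identification methods of [3, 4] use data from all nodes. Structural identifiability of epidemic models is surveyed in [5], and the ill-conditioning of network reconstruction from epidemic curves is studied in [6]. Vanelli and Hendrickx [7] show that one measured node per sink component suffices for a class of nonlinear networks. Their result is local and generic, and it uses a known topology and external excitation. We know of no earlier uniform error bound for the rates of an unknown SIR network observed at one node.

Several tools are borrowed. Step 2 in Section 7.2 is Ax's argument with differential forms [8]. Lemma 3.6 is the dimension count of Aeyels [9] and Sontag [10]. Testing inequalities along arcs follows Lejeune-Jalabert and Teissier [11], and applying resolution of singularities [12] to singular statistical models follows Watanabe [13]. Balanced partitions are standard in network dynamics [14]. The statistical lower bound uses Le Cam's method [15].

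### Contributions

All results assume the conditions of Section 3.

- For unknown networks of a given size, the recovery rate and a node's total infection rate are Lipschitz functions of finitely many samples at that node, uniformly on compact sets (Theorem 5.3). This gives mean squared error $O(1/B)$ (Theorem 5.4).
- The order $1/B$ cannot be improved, and a constant at least exponential in the network size is unavoidable in the worst case (Theorem 5.5).
- For known networks, known initially infected nodes and generic sampling times, we determine the minimum cost of identification to within one sample, in polynomial time (Theorem 4.5). Identification here means uniqueness, whatever method is used to compute the rates.

### Notation and Terminology

We write $[n]=\{1,\dots,n\}$ and $\sigma^a=\prod_j\sigma_j^{a_j}$. The symbol $\circ$ between vectors denotes the entrywise product. Quotients, exponentials and logarithms of vectors are also entrywise. A matrix is *Metzler* if its off-diagonal entries are nonnegative, and *Hurwitz* if its eigenvalues have negative real parts. "Almost every" refers to Lebesgue measure.

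## 2 Model of Epidemic Spread Network

Let $A=(a_{ij})$ be a nonnegative $n\times n$ matrix, with an edge from $j$ to $i$ when $a_{ij}>0$. Self-loops are allowed. The susceptible, infected and recovered fractions at node $i$ obey

$$
\dot s_i=-\beta s_i(Ax)_i,\qquad \dot x_i=\beta s_i(Ax)_i-\delta x_i,\qquad \dot r_i=\delta x_i. \tag{2}
$$

The model in [1] is the Euler discretization of (2). An *outbreak* is a tuple $p=(\beta,\delta,A,\xi)$, where $\xi=x(0)$. Measurements are taken in a window $J=(t_a,t_b)$ with $0<t_a<t_b<\infty$. Solutions are analytic in time and in $p$, so identities on $J$ extend to all $t\ge0$.

Let $a_i=\sum_j a_{ij}$. We call $\beta a_i$ the *total infection rate* of node $i$. Only the product $\beta A$ enters (2), so for an unknown network $\beta$ is meaningful only after a normalization such as $a_i=1$.

## 3 Preliminaries

**Assumption 3.1.** $\xi\in[0,1)^n$, $s(0)=\mathbf 1-\xi$ and $r(0)=0$.

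**Assumption 3.2.** $\beta,\delta>0$, every row of $A$ is nonzero, and every node belongs to, or is reachable from, the set $\mathcal S_I=\{j:\xi_j>0\}$.

An outbreak satisfying both assumptions is *admissible*. Some condition on the rows is necessary. If the only edge is $1\to2$, the curves at node 2 depend on $\beta$ and $\xi_1$ only through $\beta\xi_1$.

To compare two outbreaks, we run them side by side. We therefore consider

$$
\dot s=-s\circ Fx,\qquad \dot x=s\circ Fx-Qx, \tag{3}
$$

with $F$ nonnegative and $Q$ positive diagonal. Admissibility is defined as above, with $F$ in place of $\beta A$. A disjoint union of admissible outbreaks is an admissible system (3). The next two results are proved in Sections 7.1 and 7.2.

**Lemma 3.3.** *In an admissible system (3), each $s_j$ decreases strictly to a limit $s_j^\infty>0$, and $x(t)\to0$. The matrix $\operatorname{diag}(s^\infty)F-Q$ is Hurwitz.*

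For such a system define

$$
\Lambda=\{a\in\mathbb Z^n: s(t)^a\text{ is constant}\},\qquad
T=\{\sigma\in(\mathbb C^*)^n:\sigma^a=s(0)^a\text{ for all }a\in\Lambda\}.
$$

Since $s(t)>0$, the group $\mathbb Z^n/\Lambda$ is torsion-free. Hence $T$ is a translate of a connected algebraic torus. It is smooth and irreducible of dimension $\rho=n-\operatorname{rank}\Lambda$, and it contains every $s(t)$.

**Proposition 3.4.** *Let an admissible system (3), including its initial state, depend analytically on $\varepsilon$ near $0$. Let $N\ge1$, and let $P(s,x)$ be a polynomial with coefficients in $\mathbb A=\mathbb C[\varepsilon]/(\varepsilon^N)$. Suppose that*

$$
P(s(t;\varepsilon),x(t;\varepsilon))\equiv0\pmod{\varepsilon^N}\qquad\text{for all }t\ge0.
$$

*(a) Then $P(0,0)=0$ in $\mathbb A$.*

*(b) If $N=1$, then $P(\sigma,0)=0$ for all $\sigma\in T$, where $T$ is formed at $\varepsilon=0$.*

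The point $(s,x)=(0,0)$ is the state in which everybody has recovered. We call $u_j=s_j/s_j(0)$ the *normalized curve* of node $j$.

**Lemma 3.5.** *Let $u_1,\dots,u_m$ be distinct normalized curves, taken from one or two admissible outbreaks. If $\sum_j(\alpha_ju_j+\alpha_j'\dot u_j)$ is constant, then all $\alpha_j$ and $\alpha'_j$ vanish.*

*Proof.* Work in the union of the outbreaks, and call the constant $c$. Each $\dot u_j$ is a polynomial in $(s,x)$ that vanishes at $x=0$. Proposition 3.4(b) gives $\sum_j\alpha_j\sigma_j/s_j(0)=c$ on $T$. After translation by $s(0)$, the functions $1$ and $\sigma_j/s_j(0)$ are characters of a torus. They are distinct because they differ along $s(t)$. Distinct characters are linearly independent, so $c=0$ and all $\alpha_j=0$. Now $\sum_j\alpha'_ju_j$ is constant, and the same argument gives $\alpha_j'=0$. ∎

**Lemma 3.6** (cf. [9, 10]). *Let $\Omega\subseteq\mathbb R^D$ be open and let $\psi$ be analytic on $J\times\Omega$. For almost every $(t_1,\dots,t_{D+1})\in J^{D+1}$, each $\omega$ with $\psi(t_k,\omega)=0$ for all $k$ satisfies $\psi(\cdot,\omega)\equiv0$.*

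*Proof.* If $\psi(t,\omega)=0$ and $\psi(\cdot,\omega)\not\equiv0$, then $\partial_t^m\psi=0\ne\partial_t^{m+1}\psi$ at $(t,\omega)$ for some $m\ge0$. By the implicit function theorem, all such points lie on countably many smooth graphs $t=\phi(\omega)$. The exceptional tuples thus lie in countably many smooth images of open subsets of $\mathbb R^D$. These images are null in $\mathbb R^{D+1}$. ∎

## 4 Measurement Selection with Exact Measurements

### 4.1 Problem Formulation

Suppose, as in the PIMS problem, that $A$ and $\mathcal S_I$ are known and satisfy Assumption 3.2. The unknown is

$$
\theta=(\beta,\delta,\xi)\in\Theta=(0,\infty)^2\times(0,1)^{\mathcal S_I},
$$

with $\xi_j=0$ outside $\mathcal S_I$. A sample of $x_i$ costs $c_i>0$ and a sample of $r_i$ costs $b_i>0$. A *design* is a list $y_1,\dots,y_m$ drawn from $\{x_i,r_i:i\in[n]\}$, with repetition allowed. Its cost is the sum of the costs of its entries.

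**Problem 4.1.** Call a design *feasible* if, for every $\theta\in\Theta$ and almost every $(t_1,\dots,t_m)\in J^m$, each $\tilde\theta\in\Theta$ satisfying

$$
y_k(t_k;\tilde\theta)=y_k(t_k;\theta)\qquad(k\in[m])
$$

has $(\tilde\beta,\tilde\delta)=(\beta,\delta)$. Find a feasible design of minimum cost.

### 4.2 Solving the Identification Problem

For $C\subseteq[n]$, define the affine function

$$
w_{j,C}(\xi)=\sum_{l\in C}a_{jl}(1-\xi_l).
$$

For a curve $u$, let $C(u)=\{l:u_l=u\}$, which may be empty. Tildes refer to a second outbreak.

**Lemma 4.2.** *Consider two admissible outbreaks, possibly on different networks.*

*(a) If $\delta=\tilde\delta$ and $u_j=\tilde u_k$, then $\beta w_{j,C(u)}(\xi)=\tilde\beta\tilde w_{k,\tilde C(u)}(\tilde\xi)$ for every curve $u$.*

*(b) If $x_i=\tilde x_i$ on $J$, or $r_i=\tilde r_i$ on $J$, then $\delta=\tilde\delta$, $s_i=\tilde s_i$ and $\beta a_i=\tilde\beta\tilde a_i$.*

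*Proof.* The force of infection $f_j=\beta(Ax)_j$ satisfies

$$
\dot u_j=-u_jf_j,\qquad \dot f_j+\delta f_j=-\beta\sum_l a_{jl}(1-\xi_l)\dot u_l, \tag{4}
$$

with $u_j(0)=1$ and $f_j(0)=\beta(A\xi)_j$. If $u_j=\tilde u_k$, then $f_j=\tilde f_k$. Subtracting the two versions of (4) and applying Lemma 3.5 proves (a).

For (b), write $\partial=d/dt$. We have $(\partial+\delta)x_i=-\dot s_i$ and $(\partial+\delta)r_i=\delta(1-s_i)$. The two hypotheses therefore give, respectively,

$$
(\partial+\tilde\delta)s_i-(\partial+\delta)\tilde s_i=\text{const},\qquad
\delta(\partial+\tilde\delta)s_i-\tilde\delta(\partial+\delta)\tilde s_i=0 .
$$

In either case Lemma 3.5 forces $u_i=\tilde u_i$. Comparing the coefficients of $u_i$ and $\dot u_i$ then gives $s_i(0)=\tilde s_i(0)$ and $\delta=\tilde\delta$. Finally, $\beta a_i=f_i(0)+\sum_u\beta w_{i,C(u)}(\xi)$, which is the same for both outbreaks by (a). ∎

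**Definition 4.3.** A partition of $[n]$ is *balanced* if $w_{j,C}=w_{k,C}$, as functions on $\mathbb R^{\mathcal S_I}$, whenever $C$ is a cell and $j,k$ share a cell. Let $\mathcal P$ be the coarsest balanced partition. Let $\mathcal A_i$ consist of $i$ and all nodes with a path to $i$. Put

$$
U_i=\operatorname{span}\big(\{\nabla\xi_i\}\cup\{\nabla w_{j,C}:j\in\mathcal A_i,\ C\in\mathcal P\}\big)\subseteq\mathbb R^{\mathcal S_I},
\qquad \nu_i=2+\dim U_i .
$$

To construct $\mathcal P$, start with one cell. Repeatedly separate nodes $j,k$ for which $w_{j,C}\ne w_{k,C}$ for some current cell $C$. This stops within $n$ rounds at a balanced partition. Since $w_{j,C}$ is additive in $C$, every balanced partition refines every iterate. Thus $\mathcal P$ exists, and for rational $A$ all $\nu_i$ are computable in polynomial time.

Reachability from $\mathcal S_I$ gives $U_i\neq0$, so $3\le\nu_i\le|\mathcal S_I|+2$. Let $\Pi_i(\theta)\in\mathbb R^{\nu_i}$ consist of $\beta$, $\delta$ and the orthogonal projection of $\xi$ onto $U_i$.

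**Lemma 4.4.** *Let $y$ be $x_i$ or $r_i$.*

*(a) The curve $y(\cdot;\theta)$ depends only on $\Pi_i(\theta)$.*

*(b) For almost every $\theta$, the gradients $\nabla_\theta y(t;\theta)$, $t\in J$, span a space of dimension at least $\nu_i$.*

*Proof.* (a) We have $(A\xi)_j=\sum_{C\in\mathcal P}(w_{j,C}(0)-w_{j,C}(\xi))$. By balance, system (4) and its initial values descend to a system with one pair $(u,f)$ per cell and coupling coefficients $\beta w_{j,C}(\xi)$. By uniqueness of solutions, nodes in the same cell have the same normalized curve.

If $j\in\mathcal A_i$ and $w_{j,C}\neq0$, then $C$ meets $\mathcal A_i$. Hence the cells meeting $\mathcal A_i$ form a closed subsystem, whose data depend only on $\Pi_i(\theta)$. This subsystem determines $u_i$, and $u_i,\xi_i,\delta$ determine $x_i$ and $r_i$.

(b) Remove from $\Theta$ the set $\{w_{j,C}(\xi)=w_{k,C}(\xi)\}$ for all $j,k$ and $C\subseteq[n]$ for which these two affine functions differ. The remaining set $\Theta^\circ$ is open and has full measure. For $\theta\in\Theta^\circ$, Lemma 4.2(a), applied to two copies of the outbreak, shows that the nonempty sets $C(u)$ form a balanced partition. By the proof of (a), this partition is $\mathcal P$.

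Suppose $\theta,\tilde\theta\in\Theta^\circ$ give the same curve $y$. By Lemma 4.2(b), they share $\beta,\delta,\xi_i$ and $u_i$. If $u_j=\tilde u_k$ and $a_{jl}>0$, then $w_{j,C(u_l)}(\xi)>0$, so Lemma 4.2(a) shows that $u_l$ is also a normalized curve of $\tilde\theta$. By induction this holds for every $l\in\mathcal A_i$. Consequently each $w_{j,C}(\xi)$ with $j\in\mathcal A_i$ and $C\in\mathcal P$ is zero or one of the finitely many numbers $w_{k,C'}(\tilde\xi)$. Thus a given curve allows only finitely many values of $\Pi_i$ on $\Theta^\circ$.

Let $d$ be the largest dimension of the span in (b). It is attained off the zero set of a nonzero analytic minor, hence almost everywhere. Take $\theta\in\Theta^\circ$ attaining it, and $d$ times with independent gradients. Near $\theta$, the common level set of these $d$ samples is a connected manifold of codimension $d$. By maximality of $d$, the whole curve $y$ is constant on this manifold. The continuous map $\Pi_i$ takes finitely many values there, so it is constant too. Since $\Pi_i$ is linear of rank $\nu_i$, we get $d\ge\nu_i$. ∎

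**Algorithm 1 (exact measurements).**

1. Compute $\mathcal P$ and $\nu_1,\dots,\nu_n$.
2. Find a node $i$ attaining $L=\min_i\nu_i\min\{c_i,b_i\}$.
3. Return $\nu_i+1$ samples of the cheaper of $x_i$ and $r_i$.

**Theorem 4.5.** *Under Assumptions 3.1–3.2, Algorithm 1 returns a feasible design for Problem 4.1, in polynomial time for rational input. A design of cost less than $L$ determines neither $\beta$ nor $\delta$, even locally, for almost every $\theta$ and almost all sampling times. Hence the returned design exceeds the optimal cost by at most the price of one of its samples, and by a factor of at most $4/3$.*

*Proof.* By Lemma 4.4(a), the selected curve has the form $Y(t;\Pi_i(\theta))$. The function $Y$ is analytic on $J\times\Pi_i(\Theta)$, as one sees by composing with local affine right inverses of $\Pi_i$. Fix $\theta$ and apply Lemma 3.6 to $Y(t;\omega)-Y(t;\Pi_i(\theta))$. For almost every choice of $\nu_i+1$ times, any $\tilde\theta$ that matches the samples matches the whole curve. Lemma 4.2(b) and $a_i>0$ give feasibility.

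Now let $y_1,\dots,y_m$ cost less than $L$. Let $d_k$ be the value of $\nu$ at the node of $y_k$, ordered so that $d_1\le\dots\le d_m$. The $k$th sample costs at least $L/d_k$. Therefore $k/d_k\le\sum_l1/d_l<1$, and $d_k\ge k+1$.

Fix $\theta$ satisfying Lemma 4.4(b) for all these curves, and let $E_k$ be the span associated with $y_k$. Let $e$ be $\nabla\beta$ or $\nabla\delta$. Since $\dim E_k\ge k+1$, we can successively choose $v_k\in E_k$ so that $e,v_1,\dots,v_m$ are independent. By multilinearity,

$$
e\wedge\nabla y_1(t_1;\theta)\wedge\dots\wedge\nabla y_m(t_m;\theta)
$$

is a nonzero analytic function of the times. It is thus nonzero almost everywhere. At such times, the implicit function theorem gives parameters arbitrarily near $\theta$ with the same samples and a different value of the chosen rate.

The returned design costs $L(1+1/\nu_i)$, and $\nu_i\ge3$. ∎

**Remark 4.6.** With one initially infected node, four samples at any node suffice, whatever its degree. If $\mathcal S_I=[n]$ and the rows of $A$ are distinct, then $\nu_i=|\mathcal A_i|+2$. The lower bound does not cover exceptional timings, such as exactly simultaneous samples at different nodes. The NP-hardness proof in [1] uses simultaneous samples in discrete time, so the two results are compatible.

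## 5 Measurement Selection with Random Measurements

### 5.1 Problem Formulation

The network and the set $\mathcal S_I$ are now unknown as well. Fix a node $i$ and write

$$
\kappa(p)=(\beta a_i,\delta).
$$

We use the accurate-test model of [1]. A virus test at node $j$ and time $t$ is positive with probability $x_j(t)$, and an antibody test is positive with probability $r_j(t)$. Given its type, node and time, each outcome is independent of earlier ones.

**Problem 5.1.** Let $\mathcal K$ be a compact set of admissible outbreaks on $n$ nodes. Choose $B$ tests, possibly adaptively, and an estimator $\hat\kappa$ to minimize $\sup_{p\in\mathcal K}\mathbb E_p\|\hat\kappa-\kappa(p)\|^2$. Denote the infimum by $\mathcal R(\mathcal K,B)$.

An example, for $0<\eta\le1/4$, is

$$
\mathcal K_{n,\eta}=\{p:\ \beta,\delta,a_1,\dots,a_n\in[\tfrac12,2],\ \ \xi\in[\eta,2\eta]^n\}.
$$

This class contains every directed graph on $n$ nodes in which each node has an incoming edge. It allows arbitrarily weak edges and arbitrarily similar nodes.

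### 5.2 Stability of the Rates

**Lemma 5.2.** *Let $p(\varepsilon)$ and $\tilde p(\varepsilon)$ be analytic arcs of admissible outbreaks. If $x_i(t)-\tilde x_i(t)=O(\varepsilon^N)$ for every $t\in J$, then $\kappa(p)-\kappa(\tilde p)=O(\varepsilon^N)$.*

*Proof.* We may assume $N\ge1$. All congruences are modulo $\varepsilon^N$. The Taylor coefficients in $\varepsilon$ are analytic in $t$, so $x_i\equiv\tilde x_i$ for all $t\ge0$. The first identity in (1) gives

$$
\frac{1-s_i-x_i}{\delta}\equiv\frac{1-\tilde s_i-\tilde x_i}{\tilde\delta}.
$$

Apply Proposition 3.4(a) to the union of the two outbreaks. It yields $1/\delta\equiv1/\tilde\delta$. Hence $\delta\equiv\tilde\delta$, and the display gives $s_i\equiv\tilde s_i$. The second identity in (1) now gives

$$
\frac\beta\delta\sum_ja_{ij}(1-s_j-x_j)\equiv\frac{\tilde\beta}{\tilde\delta}\sum_j\tilde a_{ij}(1-\tilde s_j-\tilde x_j).
$$

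A second application of Proposition 3.4(a) yields $\beta a_i/\delta\equiv\tilde\beta\tilde a_i/\tilde\delta$. ∎

We use Hironaka's resolution theorem in the following form [12]. Let $G\not\equiv0$ be real analytic near $\omega_0\in\mathbb R^D$. Then there is a proper surjective analytic map $\varphi$ from a $D$-dimensional real analytic manifold onto a neighborhood of $\omega_0$ with the following property. Every point of the manifold is the center of coordinates $q$ in which $G(\varphi(q))$ is a monomial times a nonvanishing analytic function.

**Theorem 5.3.** *Fix $n$, a node $i$ and the window $J$, and let $M=2n^2+2n+5$. For almost every $(t_1,\dots,t_M)\in J^M$ the following holds. For every compact set $\mathcal K$ of admissible outbreaks on $n$ nodes, there is a constant $C$, depending on $\mathcal K$ and the times, such that*

$$
\|\kappa(p)-\kappa(\tilde p)\|^2\le C\sum_{k=1}^M\big(x_i(t_k;p)-x_i(t_k;\tilde p)\big)^2\qquad\text{for all }p,\tilde p\in\mathcal K. \tag{5}
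$$

*Proof.* Write each entry of $A$ and $\xi$ as the square of a real coordinate. Admissibility is an open condition in these coordinates. Pairs of admissible outbreaks are thus parametrized by an open set $\Omega\subseteq\mathbb R^D$, where $D=2(n^2+n+2)=M-1$. The preimage of $\mathcal K\times\mathcal K$ is compact. Put

$$
g(t,\omega)=x_i(t;p)-x_i(t;\tilde p),\qquad \Delta(\omega)=\kappa(p)-\kappa(\tilde p).
$$

Fix $\omega_0\in\Omega$. The ring of analytic germs at $\omega_0$ is Noetherian. Hence the ideal generated by all $g(t,\cdot)$, $t\in J$, is generated by finitely many of them, say the $g(\tau_l,\cdot)$. Let $G=\sum_lg(\tau_l,\cdot)^2$. This germ is nonzero. Otherwise $g$ would vanish for all $t$ on a ball around $\omega_0$, and Lemma 4.2(b) would force $\delta=\tilde\delta$ on that ball.

Resolve $G$, and take a coordinate box centered at a point of $\varphi^{-1}(\omega_0)$. Since $G\ge0$, on this box

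$$
G(\varphi(q))=q^{2\alpha}E(q),\qquad E>0 .
$$

*Dividing the data.* For each $t$, ideal membership gives $|g(t,\varphi(q))|\le C_t|q^\alpha|$ near $q=0$. So the derivatives of $g(t,\varphi(q))$ in $q_j$ of order less than $\alpha_j$ vanish on $\{q_j=0\}$ near the origin. By analytic continuation, they vanish on that entire slice of the box. Therefore

$$
g(t,\varphi(q))=q^\alpha\psi(t,q),
$$

with $\psi$ jointly analytic. Moreover $\sum_l\psi(\tau_l,q)^2=E(q)>0$, so $\psi(\cdot,q)\not\equiv0$ for every $q$.

*Dividing the rates.* Apply Lemma 5.2 along each line parallel to the $q_j$-axis, with $\varepsilon=q_j$ and $N=\alpha_j$. It shows that $\Delta(\varphi(q))$ vanishes to order at least $\alpha_j$ on $\{q_j=0\}$. Hence $\Delta(\varphi(q))=q^\alpha\Delta_1(q)$ with $\Delta_1$ analytic.

*Sampling.* By Lemma 3.6, for almost every $(t_1,\dots,t_M)$ the sum $\sum_k\psi(t_k,q)^2$ is positive throughout the box. On a smaller closed box it is bounded below, and $\Delta_1$ is bounded. Multiplying by $q^{2\alpha}$ gives (5) on the image of the smaller box.

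The interiors of finitely many smaller boxes cover the compact fiber $\varphi^{-1}(\omega_0)$. By properness, they cover the preimage of a neighborhood of $\omega_0$. This neighborhood does not depend on the sampling times. Cover $\Omega$ by countably many such neighborhoods and discard the corresponding null sets of times. Any compact subset of $\Omega$ lies in finitely many of the neighborhoods, which proves (5). ∎

### 5.3 Solving the Estimation Problem

**Algorithm 2 (random measurements).**

1. Fix times $t_1,\dots,t_M$ as in Theorem 5.3. Independent uniform draws from $J$ work with probability one.
2. Perform $\lfloor B/M\rfloor$ virus tests at node $i$ at each $t_k$, and let $\hat x_k$ be the positive fraction.
3. Choose $\hat p\in\mathcal K$ minimizing $\sum_k(\hat x_k-x_i(t_k;\hat p))^2$, and return $\hat\kappa=\kappa(\hat p)$.

The guarantee also allows an error $\gamma\ge0$ in the model.

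**Theorem 5.4.** *Let $\mathcal K$, the times and $C$ be as in Theorem 5.3, and let $B\ge M$. Suppose that, for some $p\in\mathcal K$, the tests at each time $t_k$ are positive with a probability within $\gamma$ of $x_i(t_k;p)$. Then Algorithm 2 satisfies*

$$
\mathbb E\|\hat\kappa-\kappa(p)\|^2\le\frac{2CM^2}{B}+4CM\gamma^2 .
$$

*In particular, $\mathcal R(\mathcal K,B)=O(1/B)$, and nonadaptive tests at one node achieve this bound.*

*Proof.* Write $\mathbf x(p)=(x_i(t_k;p))_k$. The choice of $\hat p$ gives $\|\mathbf x(\hat p)-\mathbf x(p)\|\le2\|\hat x-\mathbf x(p)\|$. Each $\hat x_k$ has bias at most $\gamma$ and variance at most $1/(4\lfloor B/M\rfloor)\le M/(2B)$. Now apply (5). ∎

Euler's method with step $h$ has error $O(h)$ on $J$, uniformly over $\mathcal K$. For data generated by the discrete-time model of [1], Theorem 5.4 therefore gives mean squared error $O(1/B+h^2)$ as $h\to0$.

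### 5.4 A Lower Bound for All Testing Strategies

The following result is proved in Section 7.3.

**Theorem 5.5.** *There are constants $c,\eta_0>0$, depending only on $J$, such that for all $n\ge3$, $0<\eta\le\eta_0$ and $B\ge1$,*

$$
\mathcal R(\mathcal K_{n,\eta},B)\ge c\,\min\left\{121^{-n},\ \frac{(\eta_0/\eta)^{2n-3}}{B}\right\}.
$$

For fixed $n$ and $\eta$ in this range, the minimax risk is thus of exact order $1/B$. Adaptivity, antibody tests and access to the other nodes can improve Algorithm 2 only by a factor independent of $B$. For $\eta<\eta_0$, the constant multiplying $1/B$ must grow at least exponentially in $n$.

## 6 Conclusion

Under Assumptions 3.1–3.2, virus tests at one node of an unknown finite SIR network estimate the recovery rate and that node's total infection rate at the optimal order in the budget, uniformly on compact sets. For a known network with known initially infected nodes, sampled exactly at generic times, a single node also gives a design within one sample of the minimum cost.

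Three questions remain open. Our proof gives no explicit upper bound on the constant in (5). We have not shown that the least-squares step of Algorithm 2 can be carried out efficiently. For the Euler model with a fixed step, we obtain only an approximate guarantee and do not prove exact identification.

## 7 Appendix

### 7.1 Proof of Lemma 3.3

We have $s(t)=s(0)\circ\exp(-F\int_0^tx)>0$. The matrix $\operatorname{diag}(s)F-Q$ is Metzler, so $x\ge0$. Since $\frac{d}{dt}(s+x)=-Qx$, the solution is bounded, exists for all $t\geq0$, and satisfies $\int_0^\infty x\le Q^{-1}\mathbf 1$. Hence $s^\infty>0$. Both $s$ and $s+x$ are monotone, so $x$ converges, and its limit is $0$ by integrability.

Variation of constants and induction on the distance from $\mathcal S_I$ give $x(t)>0$ for $t>0$. No row of $F$ is zero, so each $s_j$ decreases strictly.

Let $\lambda$ be the largest real part of an eigenvalue of $\operatorname{diag}(s^\infty)F-Q$. By the Perron–Frobenius theorem, $\lambda$ is an eigenvalue with a nonzero left eigenvector $\ell\ge0$. From $s\ge s^\infty$ we get $\frac d{dt}\ell^\top x\ge\lambda\ell^\top x$. Since $\ell^\top x(1)>0$ and $x\to0$, we must have $\lambda<0$. ∎

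### 7.2 Proof of Proposition 3.4

Identify $\mathbb A^{2n}$ with $\mathbb C^{2nN}$. Read over $\mathbb A$, system (3) is a polynomial vector field $X$ on this space, with coordinates $(\hat s,\hat x)$. The truncated Taylor expansion $z(t)$ of the given solution is a trajectory of $X$. Let $\sigma$ denote the $\varepsilon^0$ coefficient of $\hat s$.

Let $W$ be the Zariski closure of $\{z(t):t\ge0\}$. It is irreducible because $z$ is analytic, and $P$ vanishes on it. Its ideal is closed under $X$, so $W$ is invariant under the flow. A rational function on $W$ annihilated by $X$ is constant along $z$, and hence constant on $W$.

**Step 1: conserved quantities.** Where all $\sigma_j\ne0$, write $\hat s=\sigma\circ e^v$ with $v\in(\varepsilon\mathbb A)^n$. The exponential and logarithmic series terminate, so $v$ is rational and regular there. Put $R=FQ^{-1}$ and

$$
H=R(\hat s+\hat x)=H_0+H_+,
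$$

where the subscripts denote the parts of order zero and of positive order in $\varepsilon$. Then $XH=-F\hat x=(X\hat s)/\hat s$. Hence $X$ annihilates both

$$
\Psi=\log\sigma-H_0\qquad\text{and}\qquad v-H_+ .
$$

The first function is defined locally. The second is rational, so it equals a constant $v^*$ at all points of $W$ with $\sigma\in(\mathbb C^*)^n$.

**Step 2: $\Psi$ has generic rank at least $\rho$ on $W$.** Renumber the nodes so that the first $\rho$ unit vectors are independent modulo $\Lambda$. Then no nontrivial monomial in $\sigma_1^{\pm1},\dots,\sigma_\rho^{\pm1}$ is constant on $W$. Consider the rational forms

$$
\omega_j=d\Psi_j=\frac{d\sigma_j}{\sigma_j}-dH_{0,j},\qquad j\le\rho.
$$

Their Lie derivatives along $X$ vanish.

Suppose that they are dependent over $\mathbb C(W)$. Take a relation $\sum_jc_j\omega_j=0$ with as few terms as possible and with one coefficient equal to $1$. Its Lie derivative $\sum_j(Xc_j)\omega_j=0$ has fewer terms. Thus all $Xc_j=0$, and all $c_j\in\mathbb C$.

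Write $c_j=\sum_ln_{jl}b_l$, with integers $n_{jl}$ and complex numbers $b_l$ independent over $\mathbb Q$. Put $m_l=\prod_j\sigma_j^{n_{jl}}$. Then

$$
\sum_lb_l\frac{dm_l}{m_l}=d\Big(\sum_jc_jH_{0,j}\Big),
$$

and some $m_l$, say $m_1$, is nonconstant on $W$. Choose two smooth points of $W$ with $\sigma\in(\mathbb C^*)^n$ at which $m_1$ differs, and an irreducible curve in $W$ through them. On the smooth projective model of this curve, $m_1$ has a zero. Taking residues there gives $\sum_lb_l\operatorname{ord}(m_l)=0$, which contradicts the independence of the $b_l$.

Hence $d\Psi$ has rank at least $\rho$ on a nonempty Zariski open set of smooth points of $W$. This set is dense in $W$ in the Euclidean topology.

**Step 3: $W$ contains equilibria over an open subset of $T$.** We use a standard stability fact. Suppose a holomorphic vector field in variables $(a,b)$ vanishes on $\{b=0\}$, and $\partial\dot b/\partial b$ is Hurwitz at $(a_0,0)$. Then solutions starting near $(a_0,0)$ stay near it and converge uniformly to points of $\{b=0\}$. Indeed, a quadratic Lyapunov function gives exponential decay of $b$, while $\dot a=O(|b|)$. By uniform convergence, the limit depends holomorphically on the starting point.

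First apply this fact to (3), with complex $\varepsilon$ adjoined as a constant state. By Lemma 3.3, the solutions converge uniformly for small $|\varepsilon|$. Cauchy's formula then shows that $z(t)$ tends to a point $z^\infty=(\hat s^\infty,0)$, which lies in $W$.

Next apply the fact to $X$ at $z^\infty$. The relevant matrix is block triangular, and each diagonal block is the Hurwitz matrix of Lemma 3.3. We obtain a holomorphic limit map $\pi$ near $z^\infty$. It sends points of $W$ to points of $W\cap\{\hat x=0\}$, because $W$ is closed and invariant.

Let $\pi_0$ be the $\sigma$-component of $\pi$. The equations defining $T$ hold on $W$ wherever $\sigma\in(\mathbb C^*)^n$, so $\pi_0$ maps points of $W$ near $z^\infty$ into $T$. Fix a branch of the logarithm near $s^\infty$. Conservation of $\Psi$ gives

$$
\Psi=\log\pi_0-R_0\pi_0 .
$$

By Step 2, $\pi_0$ has rank at least $\rho=\dim T$ at some smooth point of $W$ near $z^\infty$. Its image therefore contains a nonempty open subset $T'$ of $T$. For each $\sigma\in T'$, the variety $W$ contains a point $(\sigma\circ e^v,0)$.

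**Step 4: continuation to the origin.** At such a point, Step 1 gives

$$
v=v^*+\big[R(\sigma\circ e^v)\big]_+ .
$$

Write $v=\sum_{k=1}^{N-1}v_k\varepsilon^k$. The coefficient of $\varepsilon^k$ in this equation has the form

$$
\big(I-R_0\operatorname{diag}(\sigma)\big)v_k=\text{a polynomial in }\sigma,v_1,\dots,v_{k-1}.
$$

Let $\chi(\sigma)=\det(I-R_0\operatorname{diag}(\sigma))$. Where $\chi\neq0$, these equations determine $v=v(\sigma)$ as a rational function whose denominators are powers of $\chi$. Since $\chi(0)=1$, this function is regular at $\sigma=0$.

At $\varepsilon=0$, the path

$$
\sigma_j(\tau)=s_j(0)\big(s_j(1)/s_j(0)\big)^\tau
$$

lies in $T$. By Lemma 3.3, it tends to $0$ as $\tau\to\infty$. In particular, $\chi$ does not vanish identically on $T$. The rational identity

$$
P\big(\sigma\circ e^{v(\sigma)},0\big)=0
$$

holds on the nonempty open set $T'\cap\{\chi\ne0\}$. By irreducibility it holds on $T\cap\{\chi\ne0\}$. Letting $\sigma\to0$ along the path proves (a). If $N=1$, then $v=0$, and the identity extends to all of $T$ by continuity. This proves (b). ∎

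### 7.3 Proof of Theorem 5.5

Let $m=n-1$, take $i=n$, and set $\beta=\delta=1$ and $\xi_n=\eta$. Give each node $j\le m$ a self-loop of weight $1$, no other incoming edge, and the initial value

$$
\xi_j=\eta\Big(1+\frac{j-1}{m-1}\Big).
$$

Its infected fraction is $Z(t;\xi_j)$, where $Z(t;\zeta)$ is the infected fraction of the one-node model with initial value $\zeta$. We have $Z(t;0)=0$. There is $\varrho\in(0,1)$, depending only on $t_b$, such that $Z(t;\cdot)$ is holomorphic and bounded by $1$ on $|\zeta|\le\varrho$ for all $t\in[0,t_b]$. Set $\eta_0=\varrho/4$.

Let $\lambda_j=\prod_{k\le m,\,k\ne j}\xi_k/(\xi_k-\xi_j)$ be the Lagrange weights for extrapolation to $0$. Then $\sum_j\lambda_j=1$ and

$$
\|\lambda\|_1\le\sum_{j=1}^m\frac{(2(m-1))^{m-1}}{(j-1)!\,(m-j)!}=\frac{(4(m-1))^{m-1}}{(m-1)!}\le(4e)^{m-1}\le11^m .
$$

Hermite's remainder formula gives

$$
\Big|\sum_j\lambda_jZ(t;\xi_j)\Big|
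=\bigg|\frac1{2\pi}\oint_{|\zeta|=\varrho}\frac{Z(t;\zeta)}{\zeta}\prod_{j\le m}\frac{\xi_j}{\xi_j-\zeta}\,d\zeta\bigg|
\le\Big(\frac{2\eta}{\varrho-2\eta}\Big)^m\le\Big(\frac\eta{\eta_0}\Big)^m .
$$

For $0<\tau\le11^{-m}$, define two outbreaks by $a_{nn}=\tilde a_{nn}=0$ and

$$
a_{nj}=|\lambda_j|/\|\lambda\|_1,\qquad \tilde a_{nj}=a_{nj}+\tau\lambda_j\qquad(j\le m).
$$

Both lie in $\mathcal K_{n,\eta}$, and their values of $\kappa$ are at distance $\tau$. They agree at every node other than $n$. At node $n$, their forces of infection differ by at most $\gamma=\tau(\eta/\eta_0)^m$ on $[0,t_b]$. From

$$
s_n(t)=(1-\eta)e^{-\int_0^tf_n},\qquad r_n(t)=\int_0^te^{-(t-t')}(1-s_n(t'))\,dt',\qquad x_n=1-s_n-r_n,
$$

we see that both test probabilities at node $n$ differ by at most $2t_b\gamma$.

On $J$, both outbreaks satisfy

$$
x_n\ge\eta e^{-t_b},\qquad r_n\ge\eta(1-e^{-t_a}),\qquad s_n\ge\tfrac34e^{-2t_b}.
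$$

The Kullback–Leibler divergence between Bernoulli laws with means $\mu,\tilde\mu$ is at most $(\mu-\tilde\mu)^2/(\tilde\mu(1-\tilde\mu))$. Each test therefore contributes at most $C_J\gamma^2/\eta$, with $C_J$ depending only on $J$. By the chain rule, any adaptive strategy has total divergence at most $BC_J\gamma^2/\eta$.

Choose

$$
\tau^2=\min\left\{121^{-m},\ \frac{\eta(\eta_0/\eta)^{2m}}{2C_JB}\right\}.
$$

The divergence is then at most $1/2$. By Pinsker's inequality, so is the total variation distance. Under at least one of the two outbreaks, any estimator therefore errs by at least $\tau/2$ with probability at least $1/4$. Its worst-case risk is at least $\tau^2/16$. Since $\eta(\eta_0/\eta)^{2m}=\eta_0(\eta_0/\eta)^{2n-3}$, the theorem follows. ∎
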